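# Reconciling marginal sets of desirable gamble sets

Claude

*Autonomous unpublished manuscript*

**Keywords:** Sets of desirable gamble sets; Credal sets; Marginal problem; Representation; Undecidability

**Abstract.** Marginal sets of desirable gamble sets (SoDGSes) on finite possibility spaces need not agree where their domains overlap. If they can be extended so that they do, there is a smallest such extension, which we call their smallest reconciliation. We show that it always inherits a finite representation exactly when the domains satisfy the running intersection property. On every other collection of domains, it can turn representations with at most two elements into a necessarily uncountable one, and its existence is undecidable for SoDGSes specified by finitely many rational polytopes. For binary SoDGSes specified by one rational polytope each, the boundary is a weaker condition, which we call the ear partition property. When it holds, the existence of a reconciliation is decided by one linear programme. When it fails, existence is undecidable. This property can be tested in polynomial time, and it also characterises the domains on which pairwise compatible credal sets always contain pairwise compatible probability mass functions.

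## 1. Introduction

Suppose that three experts report on three uncertain variables: the first on $(X_1,X_2)$, the second on $(X_2,X_3)$, and the third on $(X_1,X_3)$. Two of their models will rarely say exactly the same thing about the variable they share. With imprecise models this need not be a conflict, since one expert may simply know more than another. Each of them can adopt what the others know about her variables, draw the consequences, and report again. The aim is to find models that extend the original ones and agree on all overlaps. We call such models a *reconciliation*.

Our starting point is the work of Dąbrowska, Van Camp and Quaeghebeur [1] on sets of desirable gamble sets (SoDGSes) with a *finite representation*. They proved that such marginals come from a common joint if they are pairwise compatible and their domains satisfy the running intersection property (RIP). They also proved that the smallest compatible joint again has a finite representation. Their main theorem thus makes two assumptions about the marginals: pairwise compatibility and finite representation. We ask whether the first can be obtained without losing the second, and whether one can tell when it can be obtained at all.

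We answer these questions for every collection of domains. For the algorithmic statements, each marginal is specified by finitely many rational polytopes of probability mass functions, and the finite possibility spaces are part of the input. There are three cases, separated by RIP and by a weaker condition that we call the *ear partition property* (EPP).

| Domains | Finite representations always preserved | Existence, several polytopes per marginal | Existence, one polytope per marginal |
|---|---|---|---|
| RIP | yes | decidable | polynomial time |
| EPP but not RIP | no | undecidable | polynomial time |
| not EPP | no | undecidable | undecidable |

For the same inputs, the existence of a coherent *joint* that extends the marginals is always decidable. The local requirement, which looks like the easier one, can therefore be undecidable where the global one is not.

RIP is known to characterise when pairwise compatibility implies compatibility, for probabilities [3], for relations [4] and for several other calculi [5,6]. Its sufficiency for sets of desirable gambles is due to Miranda and Zaffalon [2], and also follows from the theory of information algebras [7]. The closest counterpart of reconciliation is the reduction of a database by semijoins [4,8]. There the relations are finite, so the reduction terminates on all domains. Bordeaux et al. [9] proved NP-hardness for a related fixed point problem about integer intervals. We know of no earlier classification for imprecise-probabilistic models, nor of a counterpart of the middle row of the table.

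Section 2 recalls SoDGSes and relates them to sets of probability mass functions. Section 3 introduces EPP and finds an obstruction in every collection of domains that lacks it. Section 4 prepares two undecidable problems. In Section 5 we formulate the reconciliation problem and prove the classification, in Theorems 5 and 6.

## 2. Sets of desirable gamble sets

### 2.1. Preliminaries

Consider variables $X_1,\dots,X_n$ with finite possibility spaces $\mathcal X_1,\dots,\mathcal X_n$, and let $N:=\{1,\dots,n\}$. For $S\subseteq N$, let $\mathcal X_S:=\prod_{v\in S}\mathcal X_v$. A *gamble* on $\mathcal X_S$ is a real-valued function on it, and a *gamble set* is a finite set of gambles. We collect them in $\mathcal L(\mathcal X_S)$ and $\mathcal Q(\mathcal X_S)$, respectively, and we identify gambles with their cylindrical extensions. The non-negative non-zero gambles form the set $\mathcal L_{>0}$.

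A set of desirable gambles $D$ is *coherent* if it is closed under addition and positive scaling, includes $\mathcal L_{>0}$, and does not contain $0$. It determines the *binary* SoDGS $K_D:=\{F\in\mathcal Q:F\cap D\neq\emptyset\}$.

By the representation theorem of De Bock and De Cooman [10, Theorem 9], which we may use as a definition, an SoDGS $K\subseteq\mathcal Q$ is *coherent* if and only if $K=\bigcap_{D\in\mathcal D}K_D$ for a non-empty collection $\mathcal D$ of coherent sets of desirable gambles. Such a $\mathcal D$ *represents* $K$. The largest representation is
$$\mathcal D_K:=\{D\text{ coherent}:K\subseteq K_D\}.$$
A collection of gamble sets is *consistent* if it has a coherent superset. The smallest coherent superset is then its *natural extension*.

### 2.2. Marginalisation

The $S$-marginals of $K$ and $D$ are $\operatorname{Marg}_SK:=K\cap\mathcal Q(\mathcal X_S)$ and $\operatorname{marg}_SD:=D\cap\mathcal L(\mathcal X_S)$. We also write $\operatorname{marg}_S$ for the marginal of a probability mass function (pmf), and we apply it to collections elementwise. The following facts are known.

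**Proposition 1.** *Consider a coherent SoDGS $K$ and a subset $S$ of its variables.*

1. [1, Theorem 5 and Proposition 2] *If $K$ has a finite representation, then $\mathcal D_K$ has finitely many minimal elements, and each of its elements includes one of them.*
2. [11, Proposition 11] *If $\mathcal D$ represents $K$, then $\operatorname{marg}_S\mathcal D$ represents $\operatorname{Marg}_SK$.*
3. [1, Lemma 2] *If $D$ and $D'\subseteq\mathcal L(\mathcal X_S)$ are coherent and $\operatorname{marg}_SD\subseteq D'$, then $D$ has a coherent superset with $S$-marginal $D'$.*

Reconciliations need not have a finite representation, so we also need results for arbitrary coherent SoDGSes. They rest on a compactness argument that is close in spirit to the filter representation of [12].

**Lemma 1.** *Consider a coherent SoDGS $K$ and a set of gambles $G$, no finite subset of which belongs to $K$. Then $D\cap G=\emptyset$ for some $D$ in $\mathcal D_K$.*

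**Proof.** Each of the conditions that define $\mathcal D_K$ involves only finitely many gambles, so $\mathcal D_K$ is closed in the compact product space $\{0,1\}^{\mathcal L}$. For finite $F\subseteq G$, the closed set $\{D\in\mathcal D_K:D\cap F=\emptyset\}$ is non-empty because $F\notin K$. These sets have the finite intersection property, and hence a common element. □

Writing $E_p$ for the expectation under $p$, we associate with $K$ the set of pmfs
$$\mathcal M(K):=\{p:(\forall F\in K)(\exists f\in F)\,E_p(f)\ge0\}.$$

**Proposition 2.** *For any coherent SoDGS $K$ and any subset $S$ of its variables,*
$$\operatorname{marg}_S\mathcal D_K=\mathcal D_{\operatorname{Marg}_SK}\quad\text{and}\quad\operatorname{marg}_S\mathcal M(K)=\mathcal M(\operatorname{Marg}_SK).$$
*Moreover, $\mathcal M(K)\ne\emptyset$.*

**Proof.** Both inclusions from left to right follow from the definitions.

Consider $D'$ in $\mathcal D_{\operatorname{Marg}_SK}$. Lemma 1, applied to $G:=\mathcal L(\mathcal X_S)\setminus D'$, gives a $D$ in $\mathcal D_K$ with $\operatorname{marg}_SD\subseteq D'$. By Proposition 1(3), some coherent superset of $D$ has marginal $D'$, and this superset also belongs to $\mathcal D_K$.

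Next, consider $q$ in $\mathcal M(\operatorname{Marg}_SK)$. Lemma 1 gives a $D$ in $\mathcal D_K$ that avoids $G:=\{g\in\mathcal L(\mathcal X_S):E_q(g)<0\}$. By coherence, $D$ also avoids the open convex cone $\{f:(\exists g\in G)\,f\le g\}$. Some non-zero linear functional is therefore non-negative on $D$ and non-positive on $G$. Since $\mathcal L_{>0}\subseteq D$, it can be normalised to an expectation $E_p$, and then $p\in\mathcal M(K)$. For $g$ in $\mathcal L(\mathcal X_S)$ and $\epsilon>0$ we have $g-E_q(g)-\epsilon\in G$, whence $E_p(g)\le E_q(g)$. Applying this to $-g$ as well, we find $\operatorname{marg}_Sp=q$.

The last statement follows by taking $S=\emptyset$. □

### 2.3. Polytopal SoDGSes

A *credal set* is a non-empty compact convex set of pmfs. For a pmf $p$ and a non-empty set of pmfs $\mathcal M$, let
$$D_p:=\mathcal L_{>0}\cup\{f:E_p(f)>0\},\qquad D_{\mathcal M}:=\bigcap_{p\in\mathcal M}D_p,\qquad K_{\mathcal M}:=\bigcap_{p\in\mathcal M}K_{D_p}.$$
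These are all coherent, and $\operatorname{marg}_SD_p=D_{\operatorname{marg}_Sp}$. The SoDGS $K_{D_{\mathcal M}}$ corresponds to Sen–Walley maximality, and $K_{\mathcal M}$ to E-admissibility.

**Definition 1 (Polytopal SoDGS).** A *polytopal SoDGS of width $w$* is specified by $w$ non-empty polytopes of pmfs $\mathcal P_1,\dots,\mathcal P_w$, each given by its rational vertices. It is the SoDGS represented by $\{D_{\mathcal P_1},\dots,D_{\mathcal P_w}\}$.

In particular, polytopal SoDGSes of width one are binary.

**Lemma 2.** *For $K$ as in Definition 1, we have $\mathcal M(K)=\mathcal P_1\cup\dots\cup\mathcal P_w$ and $K\subseteq K_{\mathcal M(K)}$.*

**Proof.** If $p\in\mathcal P_j$, then $K\subseteq K_{D_{\mathcal P_j}}\subseteq K_{D_p}$, so $p\in\mathcal M(K)$. If $p$ belongs to no $\mathcal P_j$, separation gives gambles $f_j\in D_{\mathcal P_j}$ with $E_p(f_j)<0$. Then $\{f_1,\dots,f_w\}\in K$, so $p\notin\mathcal M(K)$. □

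## 3. Schemes

This section is purely combinatorial. A *scheme* is a list $S_1,\dots,S_m$ of non-empty index sets with union $N$. A *face* is a subset of an index set, and $\Delta$ is the set of non-empty faces.

### 3.1. Running intersections and ear partitions

**Definition 2 (Running intersection property).** A scheme satisfies *RIP* if it can be ordered so that for every $\ell\ge2$ there is an $i^\star<\ell$ with $S_\ell\cap\bigcup_{i<\ell}S_i\subseteq S_{i^\star}$.

A *join graph* is a graph on $\{1,\dots,m\}$ in which $H(T):=\{\ell:T\subseteq S_\ell\}$ induces a connected subgraph for every $T$ in $\Delta$.

**Theorem 1** ([4])**.** *A scheme satisfies RIP if and only if it has a join graph that is a tree.*

An *ear* is a pair $(A,B)$ of faces with $B\subsetneq A$, and we call $A$ its *top*. The ear *covers* a face $T$ if $T\subseteq A$ and $T\not\subseteq B$. An *upset* is a set $U\subseteq\Delta$ that contains every face that includes one of its elements.

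**Definition 3 (Ear partition property).** An *ear partition* of an upset $U$ is a set of ears with tops in $U$ such that every $T$ in $U$ is covered by exactly one of them, the *owner* of $T$. A scheme satisfies *EPP* if $\Delta$ has an ear partition.

RIP implies EPP. Indeed, take the pairs $(S_\ell,S_\ell\cap\bigcup_{i<\ell}S_i)$, omitting those whose two members coincide. A face is then covered only at the first index set that includes it. EPP retains this partition, but does not require the ears to be attached one after another.

**Running example 1.** Let the index sets be the edges of a connected simple graph. RIP holds if and only if the graph is a tree. If the graph has exactly one cycle, we can direct its edges so that every vertex has exactly one outgoing edge. The ears $(\{u,v\},\{v\})$, one for each directed edge $u\to v$, then form an ear partition.

**Example 1.** In general, EPP allows many cycles. Take variables $a_i,b_i,c_i$, with $i$ modulo some $t\ge3$, and let the index sets be the tops of the ears
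$$(\{a_i,a_{i+1},b_i\},\{a_i,b_i\}),\quad(\{a_i,b_i,c_i\},\{a_i,c_i\}),\quad(\{a_i,c_i,a_{i+1}\},\{a_i,a_{i+1}\}).$$
These ears form an ear partition. Yet every join graph is connected and contains $t$ disjoint triangles.

**Remark 1.** If $A\setminus B=\{v_1,\dots,v_j\}$, the faces covered by $(A,B)$ split into the intervals from $\{v_i\}$ to $B\cup\{v_1,\dots,v_i\}$. So EPP says that $\Delta$ can be partitioned into intervals that start at singletons. Interval partitions of this kind are studied in commutative algebra as Stanley decompositions [13]. The orientations that we introduce next are analogues of the 1-perfect orientations of graphs [14,15].

### 3.2. Orientations

We call a set of faces *connected* if it is connected when comparable faces are regarded as adjacent. The components of an upset are upsets. The *sides* of $T\in\Delta$ are the components of $\{W\in\Delta:W\supsetneq T\}$. Two faces *cross* if they are incomparable and their union is a face.

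**Definition 4 (Orientation).** An *orientation* $e$ of an upset $U$ assigns to every $T$ in $U$ a set $e(T)$, which is either empty or a side of $T$, such that
$$T\cup T'\in e(T)\cup e(T')\quad\text{whenever }T,T'\in U\text{ cross}.\tag{1}$$

**Lemma 3.** *Consider an orientation $e$ of an upset $U$. Then $U$ has an ear partition, each of whose ears $(A,B)$ satisfies*
$$T\subseteq B\quad\text{whenever }T\in U,\ T\subsetneq A\text{ and }A\notin e(T).\tag{2}$$

**Proof.** Fix $A$ in $U$. The faces $T\in U$ with $T\subsetneq A$ and $A\notin e(T)$ form a chain. Indeed, two incomparable ones would cross, and their union would lie in the same side of each of them as $A$ does, contradicting Eq. (1). Let $B(A)$ be the largest face in this chain, or $\emptyset$ if the chain is empty.

Go through the faces $A$ in $U$ by decreasing size, and select the ear $(A,B(A))$ whenever $A$ is not yet covered. The selected ears cover $U$ and satisfy Eq. (2).

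Assume *ex absurdo* that some $T$ in $U$ is covered twice, and take a maximal such $T$. No ear was selected at $T$ itself, since that would then be the only ear to cover it. By Eq. (2), the tops of the ears that cover $T$ therefore belong to $e(T)$. Note that such an ear covers all faces between $T$ and its top.

Consider the graph on the indices $v$ with $T\cup\{v\}\in e(T)$, in which $v$ and $v'$ are adjacent if $T\cup\{v,v'\}$ is a face. It is connected because $e(T)$ is. By the maximality of $T$, each $T\cup\{v\}$ has a unique owner $o(v)$. Call $v$ *marked* if $o(v)$ covers $T$. Since $T$ is covered twice, there are two marked indices with different owners. Take a shortest path $v_0,\dots,v_k$ among all paths that join two such indices. None of its interior vertices is marked.

For $1\le i\le k$, let $o_i$ be the owner of $T\cup\{v_{i-1},v_i\}$. It does not cover $T$, because otherwise $v_{i-1}$ and $v_i$ would be marked and have the same owner. It does cover $T\cup\{v_{i-1}\}$ or $T\cup\{v_i\}$, because it covers their union. Hence $o_i=o(v_j)$ for an interior $j\in\{i-1,i\}$.

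There are $k$ values of $i$ and only $k-1$ interior vertices, so $o_j=o_{j+1}$ for some interior $j$. The top of this ear includes $T\cup\{v_{j-1},v_{j+1}\}$. The path can therefore be shortened, a contradiction. □

### 3.3. The loop number

Consider a non-empty connected upset $U$, with set of minimal faces $\min U$. Its *clusters* are the components of $U\setminus\min U$. Every side of a minimal face lies in a single cluster.

Let $\Gamma(U)$ be the bipartite multigraph whose nodes are the minimal faces and the clusters. For every $T$ in $\min U$ and every side $L$ of $T$, it has an edge $(T,L)$ from $T$ to the cluster that includes $L$. This multigraph is connected.

**Definition 5 (Loop number).** The *rank* of $U$ is the number of independent cycles of $\Gamma(U)$: its number of edges, minus its number of nodes, plus one. The *loop number* $\rho$ of a scheme is the largest rank of a non-empty connected upset.

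**Running example 2.** For a connected graph, $\Gamma(\Delta)$ is obtained by subdividing every edge, and $\rho$ is the number of independent cycles of the graph. For larger index sets, proper upsets matter. For the four three-element subsets of $\{1,2,3,4\}$, the upset $\Delta$ has rank $0$, while the faces with at least two elements form an upset of rank $3$.

**Proposition 3.** *If a scheme does not satisfy RIP, then $\rho\ge1$.*

**Proof.** Deleting an index set that is included in another changes no face. It cannot create RIP either, since the deleted set could be placed last. We may therefore assume that no index set is included in another.

Take a join graph with a minimal set of edges. By Theorem 1 it has a cycle, because a forest could be completed to a tree. Label each edge $\{i,j\}$ with $T:=S_i\cap S_j$. Every $H(W)$ that contains $i$ and $j$ includes $H(T)$. By minimality, $T$ is therefore non-empty, and the edge is a bridge of the subgraph induced by $H(T)$.

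Let $U$ be the upset generated by the labels on the cycle, which is connected. Choose an edge $\{i,j\}$ on the cycle whose label $T$ is minimal in $U$. Deleting it splits $H(T)$ into two parts. For every face $W\supsetneq T$, the connected set $H(W)$ does not contain both $i$ and $j$, so it lies within one part. Hence all index sets in one side of $T$ belong to the same part. Call $(T,L)$ *red* if, for the side $L$, this is the part of $i$.

The cycle induces a closed walk in $\Gamma(U)$. Each index set is replaced by its cluster. An edge with a non-minimal label stays within a cluster. An edge with a minimal label $T'$ is replaced by the passage through $T'$ along the sides that contain its two index sets.

The edge $\{i,j\}$ contributes one red step to this walk, and every other edge contributes zero or two. A closed walk in a tree uses every edge an even number of times, so $\Gamma(U)$ is not a tree. □

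The next result is the combinatorial core of the paper.

**Proposition 4.** *If $\rho\le1$, then $\Delta$ has an orientation.*

**Proof.** Assume *ex absurdo* that it has none, and take a minimal upset $U$ without an orientation. It is non-empty. It is also connected, since crossing faces lie in the same component.

*We first find a cycle through all minimal faces.* Call an edge $(T,L)$ of $\Gamma(U)$ *active* if $T\cup W\in L$ for some $W$ in $U$ that crosses $T$. Every $T$ in $\min U$ has at least two active edges. Otherwise we could extend an orientation of $U\setminus\{T\}$ to $U$, by letting $e(T)$ be the active side if there is one, and empty if not.

Suppose that $W$ makes $(T,L)$ active, and choose $T'\in\min U$ with $T'\subseteq W$. Then $T'\ne T$, the faces $T$ and $T'$ cross, and $T\cup T'\in L$. The side of $T'$ that contains $T\cup T'$ gives a second active edge at the same cluster.

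So the active edges form a subgraph of minimum degree at least two that contains all of $\min U$. Since $\Gamma(U)$ has at most one cycle, this subgraph is a cycle
$$T_1,Q_1,T_2,Q_2,\dots,T_t,Q_t,$$
with $t\ge2$ and indices modulo $t$. Let $L_i^+\subseteq Q_i$ and $L_i^-\subseteq Q_{i-1}$ be the two active sides of $T_i$. The previous paragraph shows that:

- (a) $T_i$ and $T_{i+1}$ cross, and $T_i\cup T_{i+1}\in L_i^+\cap L_{i+1}^-$;
- (b) a face in $Q_i$ that crosses one of $T_i$ and $T_{i+1}$ includes the other.

Call $Q_i$ *forward* if it has an orientation $e$ such that $T_i\cup V\in e(V)$ for all $V$ in $Q_i$ that cross $T_i$. Call it *backward* if it has an orientation $e$ such that $T_{i+1}\cup W\in e(W)$ for all $W$ in $Q_i$ that cross $T_{i+1}$.

*We show next that every $Q_i$ is forward or backward.* By the minimality of $U$, the upset $Q_i$ has an orientation $e$. If $Q_i$ is neither forward nor backward, there are $V$ and $W$ in $Q_i$, crossing $T_i$ and $T_{i+1}$ respectively, with $T_i\cup V\notin e(V)$ and $T_{i+1}\cup W\notin e(W)$.

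Take the ear partition of $Q_i$ from Lemma 3, and let $(A,B)$ own $T_i\cup V$. Then $A\notin e(V)$, so $V\subseteq B$ by Eq. (2), and hence $T_i\not\subseteq B$. By (b) we have $T_{i+1}\subseteq V\subseteq A$, so $(A,B)$ also owns $T_i\cup T_{i+1}$. The same argument for $W$ shows that the owner of $T_i\cup T_{i+1}$ satisfies $T_i\subseteq W\subseteq B$. This is a contradiction.

*Finally, we compare the clusters.* Suppose that all the $Q_i$ are forward. Combine the corresponding orientations with arbitrary orientations of the other clusters, and let $e(T_i):=L_i^-$.

Two crossing non-minimal faces lie in one cluster, so they satisfy Eq. (1). If $V$ crosses $T_i$ and $T_i\cup V\notin L_i^-$, then $T_i\cup V\in L_i^+$, so $V=T_{i+1}$ or $V\in Q_i$. In the first case Eq. (1) follows from (a), and in the second from the choice of orientation of $Q_i$. We have oriented $U$, which is impossible. By symmetry, the $Q_i$ are not all backward either.

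After a cyclic renumbering, $Q_1$ is not forward, and $Q_j$ is not backward for some $2\le j\le t$. Take an orientation $e$ of $U\setminus\{T_2\}$. Since $Q_1$ is not forward, Eq. (1) forces $e(T_1)=L_1^+$. By (a) and Eq. (1), we successively find $e(T_i)=L_i^+$ for $i=t,t-1,\dots,3$. In particular, $e(T_{j+1})=L_{j+1}^+$. But $Q_j$ is not backward, which forces $e(T_{j+1})=L_{j+1}^-$, a contradiction. □

## 4. Invariant sets

We will see in Section 5.3 that marginals on a scheme with $\rho\ge k$ can encode $k$ relations. Here we prepare the relations that we need.

**Definition 6 (Invariant set).** A *system of $k$ relations* on $Z:=[0,1]^d$ consists of compact sets $R_1,\dots,R_k\subseteq Z\times Z$ whose first projections have a common point. A non-empty $C\subseteq Z$ is *invariant* if for all $i$ and all $z$ in $C$ there are $z'$ and $z''$ in $C$ with $(z,z')\in R_i$ and $(z'',z)\in R_i$.

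We write $\delta_j$ for the $j$-th unit vector.

### 4.1. One relation

**Theorem 2** (Hooper [16])**.** *It is undecidable whether a given deterministic one-tape Turing machine has an immortal configuration: a state and arbitrary two-way infinite tape contents from which it never halts.*

The first part of the next proof is the standard translation of this problem into piecewise affine maps [17,18].

**Proposition 5.** *The existence of an invariant set for one relation $R$ is undecidable in each of the following cases:*

1. *$d=3$, and $R$ is a finite union of rational polytopes;*
2. *$d$ is part of the input, and $R$ is a union of two rational polytopes.*

**Proof.** A compact $R$ has an invariant set if and only if it has an infinite path $z_0,z_1,\dots$, with all $(z_j,z_{j+1})$ in $R$. Indeed, an invariant set contains such a path, and the accumulation points of such a path form an invariant set.

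For (1), consider a machine with alphabet $\{0,\dots,s-1\}$ and at least one instruction. Identify its states with distinct rationals in $[0,1]$. The maps $\phi_a(u):=(2a+u)/(2s)$ send $[0,1]$ onto disjoint subintervals.

Consider the instruction that, in state $q$ and reading $a$, writes $a'$ and enters state $q'$. If it moves right, we associate with it the polytope of all pairs
$$\big((q,u,\phi_a(v)),\,(q',\phi_{a'}(u),v)\big),\qquad u,v\in[0,1].$$
If it moves left, we associate with it, for each symbol $c$, the polytope of all pairs
$$\big((q,\phi_c(u),\phi_a(v)),\,(q',u,\phi_c(\phi_{a'}(v)))\big),\qquad u,v\in[0,1].$$
Let $R$ be the union of these polytopes. Coding a half-tape $a_0a_1\dots$ by $\lim_j\phi_{a_0}\circ\dots\circ\phi_{a_j}(0)$ turns an infinite computation into an infinite path.

Conversely, decode $u\in[0,1]$ recursively as a half-tape $\tau(u)$. Let $\tau(\phi_a(u')):=a\,\tau(u')$, and let $\tau(u):=00\dots$ if $u$ lies in the image of no $\phi_a$. This turns every step of $R$ into a step of the machine. Now apply Theorem 2.

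For (2), write the relation above as a union of polytopes $G_1,\dots,G_w$, with $w\ge2$. On $[0,1]^{3+w}$, define
$$\begin{aligned}R^0&:=\operatorname{conv}\{((z,\delta_j),(z,\delta_{j+1})):z\in[0,1]^3,\ j<w\},\\R^1&:=\operatorname{conv}\{((z,\delta_j),(z',\delta_1)):(z,z')\in G_j,\ j\le w\}.\end{aligned}$$
A step of $G_j$ is simulated by $j-1$ steps of $R^0$ followed by one of $R^1$.

Conversely, consider an infinite path of $R^0\cup R^1$. A step of $R^0$ fixes $z$ and shifts the second component, which is a pmf on $\{1,\dots,w\}$. So fewer than $w$ such steps occur in a row. After the first step of $R^1$, the second component is always a unit vector. Since $\delta_j$ is an extreme point and $G_j$ is convex, a step of $R^1$ from $(z,\delta_j)$ is a step of $G_j$. We thus obtain an infinite path of $R$. □

### 4.2. Two convex relations

The next theorem is Hirvensalo's result on probabilistic automata [19], in the form given by Rote [20, Theorem 6].

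**Theorem 3.** *Let $\Omega$ be the set of pmfs $y$ on $\{1,\dots,20\}$ with $y_1\le1/20$, and let $\pi:=\delta_2$. Given rational column-stochastic $20\times20$ matrices $\Theta_a$ and $\Theta_b$, it is undecidable whether $\Theta\pi\in\Omega$ for every finite product $\Theta$ of them.*

Convex relations allow mixtures, so they cannot directly force a choice between two matrices. We obtain this choice from the classical paradoxical decomposition of the free group, which has also been used to construct paradoxical colouring rules [21].

**Proposition 6.** *For systems of two rational polytopes with $d=24$, the existence of an invariant set is undecidable. Moreover, one such system has an invariant set but no invariant singleton.*

**Proof.** Consider an instance of Theorem 3. We may assume that $\Theta_b\pi\in\Omega$, as otherwise the answer is known.

Take four letters $a,b,\bar a,\bar b$, with $\bar{\bar s}:=s$. Let $\mu_s(y):=\Theta_sy$ for $s\in\{a,b\}$, and $\mu_s(y):=\pi$ for $s\in\{\bar a,\bar b\}$. We work with points $(x,y)$, where $x$ is a pmf on the letters and $y\in\Omega$. For every letter $s$, let
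$$G_s:=\{((\delta_t,y),(\delta_s,\mu_s(y))):t\ne\bar s,\ y\in\Omega,\ \mu_s(y)\in\Omega\},\qquad R_s:=\operatorname{conv}(G_s\cup G_{\bar s}^{-1}).$$
Then $R_{\bar s}=R_s^{-1}$. Our system is $(R_a,R_b)$. Both first projections contain $(\delta_{\bar a},\pi)$.

For every $((x,y),(x',y'))$ in $R_s$,
$$x_{\bar s}+x'_s=1,\tag{3}$$
since this holds on $G_s$ and on $G_{\bar s}^{-1}$. Moreover, $x_{\bar s}=1$ on $G_{\bar s}^{-1}$ and $\mu_s$ is affine, so
$$x_{\bar s}=0\ \Rightarrow\ (x',y')=(\delta_s,\mu_s(y)).\tag{4}$$

Suppose that $C$ is invariant. By passing to its closure, we may assume that it is compact. Each of its points has an $R_s$-successor in $C$ for each of the four letters $s$.

Let $\alpha$ be the least value of any coordinate $x_t$ on $C$. By Eq. (3), some point of $C$ has a coordinate $x'_s=1-\alpha$. Its other three coordinates sum to $\alpha$, so $3\alpha\le\alpha$ and therefore $\alpha=0$. Hence $C$ contains a point of the form $(\delta_t,y)$.

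By Eq. (4), whenever $C$ contains $(\delta_t,y)$, it contains $(\delta_s,\mu_s(y))$ for all $s\ne\bar t$. So it contains one of $(\delta_{\bar a},\pi)$ and $(\delta_{\bar b},\pi)$, and therefore both. From the first we can apply any word in $a$ and $b$ that starts with $b$, and from the second any that starts with $a$. Thus $\Theta\pi\in\Omega$ for every product $\Theta$.

Conversely, suppose that $\Theta\pi\in\Omega$ for every product $\Theta$. Consider the left-infinite words $\omega=\dots s_2s_1$ that contain infinitely many barred letters, and in which no letter $s$ is next to $\bar s$. Let
$$z(\omega):=\big(\delta_{s_1},\,\mu_{s_1}\circ\dots\circ\mu_{s_j}(\pi)\big),$$
where $s_j$ is any barred letter. The second component does not depend on this choice, and it belongs to $\Omega$.

If $s\ne\bar s_1$, then $(z(\omega),z(\omega s))\in G_s$. If $s=\bar s_1$, then $\omega=\omega'\bar s$ and $(z(\omega),z(\omega'))\in G_{\bar s}^{-1}$. So the points $z(\omega)$ form an invariant set. This completes the reduction.

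For the second statement, let both matrices be the identity, so that an invariant set exists. By Eq. (3), an invariant singleton would satisfy $x_a+x_{\bar a}=x_b+x_{\bar b}=1$, which no pmf does. □

## 5. The reconciliation problem

We can now address our question. Fix a scheme, and consider coherent SoDGSes $K_\ell\subseteq\mathcal Q(\mathcal X_{S_\ell})$ for $\ell$ in $\{1,\dots,m\}$.

> "When can $K_1,\dots,K_m$ be extended so as to agree on all overlaps, and does the smallest such extension inherit a finite representation?"

### 5.1. Reconciliations and selections

Models on $\mathcal X_{S_1},\dots,\mathcal X_{S_m}$ are *pairwise compatible* if, for all $i$ and $j$, the $i$-th and the $j$-th have the same $(S_i\cap S_j)$-marginal. We use this term for SoDGSes, sets of desirable gambles, pmfs and sets of pmfs.

**Definition 7 (Reconciliation).** A *reconciliation* of coherent SoDGSes $K_\ell$ is a pairwise compatible family of coherent SoDGSes $K'_\ell\supseteq K_\ell$ on the same domains. A *reconciliation* of sets of pmfs $\mathcal M_\ell$ is a pairwise compatible family of non-empty sets $\mathcal M'_\ell\subseteq\mathcal M_\ell$. A family that has a reconciliation is *reconcilable*. A *selection* is a pairwise compatible family of pmfs $p_\ell\in\mathcal M_\ell$.

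Marginalisation commutes with intersections of SoDGSes and with unions of sets of pmfs. So reconcilable SoDGSes have a *smallest reconciliation* $(K^\star_\ell)$, and reconcilable sets of pmfs have a *largest reconciliation* $(\mathcal M^\star_\ell)$. Marginalisation also commutes with closed convex hulls, so the $\mathcal M^\star_\ell$ are credal sets whenever the $\mathcal M_\ell$ are.

**Proposition 7.** *Polytopal SoDGSes $K_\ell$ are reconcilable if and only if the sets $\mathcal M_\ell:=\mathcal M(K_\ell)$ are. In that case, $\mathcal M(K^\star_\ell)=\mathcal M^\star_\ell$ and $K^\star_\ell\subseteq K_{\mathcal M^\star_\ell}$.*

**Proof.** If $(K'_\ell)$ reconciles the $K_\ell$, then $(\mathcal M(K'_\ell))$ reconciles the $\mathcal M_\ell$, by Proposition 2. If $(\mathcal M'_\ell)$ reconciles the $\mathcal M_\ell$, then $(K_{\mathcal M'_\ell})$ reconciles the $K_\ell$, by Lemma 2 and Proposition 1(2). Hence $K^\star_\ell\subseteq K_{\mathcal M^\star_\ell}$, and
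$$\mathcal M^\star_\ell\subseteq\mathcal M(K_{\mathcal M^\star_\ell})\subseteq\mathcal M(K^\star_\ell)\subseteq\mathcal M^\star_\ell.\qquad\square$$

**Remark 2.** For polytopal SoDGSes, $\bigcup_\ell K_\ell$ is consistent if and only if some joint pmf $p$ has its marginals in the sets $\mathcal M(K_\ell)$. For necessity, take $p\in\mathcal M(K)$ for a coherent superset $K$. For sufficiency, $K_{D_p}$ is such a superset, by Lemma 2. On every scheme, consistency is therefore decided by finitely many linear programmes.

Selections have a simple behavioural meaning, which follows from duality.

**Proposition 8.** *Credal sets $\mathcal M_\ell$ have no selection if and only if there are gambles $f_\ell\in\mathcal L(\mathcal X_{S_\ell})$ with $\sum_\ell f_\ell=0$ and $\min_{p\in\mathcal M_\ell}E_p(f_\ell)>0$ for every $\ell$.*

**Proof.** The pairwise compatible tuples of real-valued functions form a linear space. Its annihilator is spanned by the tuples with some $g\in\mathcal L(\mathcal X_{S_i\cap S_j})$ in position $i$, with $-g$ in position $j$, and with zeros elsewhere.

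This annihilator consists of all tuples $(f_\ell)$ with sum zero. To see this, choose for every variable a basis of $\mathcal L(\mathcal X_v)$ that contains $1$, and expand the $f_\ell$ in the product basis. If their sum is zero, then the coefficients of each basis element sum to zero over the index sets that include its variables. So the tuple is a sum of tuples of the form above.

By strict separation, $\prod_\ell\mathcal M_\ell$ misses the linear space if and only if some tuple with sum zero satisfies $\sum_\ell\min_{p\in\mathcal M_\ell}E_p(f_\ell)>0$. Transferring constants between the $f_\ell$ makes every term positive. □

**Running example 3.** Consider a graph with $n$ vertices, $m>n$ edges, and minimum degree at least two. Let $X_u$ range over the neighbours of $u$. To the edge $\{u,v\}$, assign the credal set of all pmfs under which
$$g_{uv}:=\mathbb I_{\{X_u=v\}}+\mathbb I_{\{X_v=u\}}$$
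has expectation $1$. Its marginals on single variables contain all pmfs, so these credal sets are pairwise compatible. But the gambles $g_{uv}-n/m$ all have positive expectation, and they sum to zero. So there is no selection.

### 5.2. Two sufficient conditions

**Theorem 4** ([2, Theorem 2])**.** *If the scheme satisfies RIP, then pairwise compatible coherent sets of desirable gambles are the marginals of a coherent set of desirable gambles on $\mathcal X_N$.*

Under RIP, reconciliation behaves as the corresponding results for databases [4] suggest.

**Proposition 9.** *Assume RIP. Coherent SoDGSes $K_\ell$ are reconcilable if and only if $\bigcup_\ell K_\ell$ is consistent. In that case, the $K^\star_\ell$ are the marginals of its natural extension $K$, and they have a finite representation if all the $K_\ell$ do.*

**Proof.** If the union is consistent, then the marginals of $K$ form a reconciliation.

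Conversely, consider any reconciliation $(K'_\ell)$, any $j$, and any $D_j$ in $\mathcal D_{K'_j}$. Root the tree from Theorem 1 at $j$. By Proposition 2, we can successively choose sets $D_\ell\in\mathcal D_{K'_\ell}$, each pairwise compatible with the one at its parent. All index sets on the path between $i$ and $\ell$ include $S_i\cap S_\ell$, so the whole family is pairwise compatible.

Theorem 4 gives a coherent joint $D$ with marginals $D_\ell$. Then $\bigcup_\ell K_\ell\subseteq K_D$, so the union is consistent and $\operatorname{Marg}_{S_j}K\subseteq K_{D_j}$. Intersecting over all $D_j$, we find $\operatorname{Marg}_{S_j}K\subseteq K'_j$.

For the last statement, we argue as in [1, Proposition 12]. A coherent $D$ belongs to $\mathcal D_K$ if and only if $\operatorname{marg}_{S_\ell}D\in\mathcal D_{K_\ell}$ for all $\ell$. By Proposition 1(1), this means that $D$ includes one of finitely many unions $D_1\cup\dots\cup D_m$ of minimal elements. The smallest coherent supersets of these unions, where they exist, therefore represent $K$. Now apply Proposition 1(2). □

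For pairwise compatible marginals, this also gives the extension of [1, Theorem 7] to arbitrary coherent SoDGSes that is anticipated in [1, Section 6].

An ear partition need not have a root from which to start. For convex models, a fixed point theorem takes the place of the root.

**Proposition 10.** *Assume EPP. Then pairwise compatible credal sets $\mathcal M_1,\dots,\mathcal M_m$ have a selection.*

**Proof.** For any face $T$, let $\mathcal M_T:=\operatorname{marg}_T\mathcal M_\ell$, which is the same for all $\ell$ with $T\subseteq S_\ell$. Fix an ear partition of $\Delta$.

For a non-empty set $\mathcal B$ of its ears, let $\Delta(\mathcal B)$ consist of all subsets of their tops, including $\emptyset$. A *section* over $\mathcal B$ is a map $\sigma$ that assigns to every $T$ in $\Delta(\mathcal B)$ a pmf $\sigma(T)\in\mathcal M_T$, such that $\operatorname{marg}_{T'}\sigma(T)=\sigma(T')$ whenever $T'\subseteq T$. Call $\mathcal B$ a *block* with *base* $C$ if:

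- the faces in $\Delta(\mathcal B)$ that are not owned by an ear in $\mathcal B$ are exactly the subsets of the face $C$;
- for every $q$ in $\mathcal M_C$, there is a section $\sigma$ over $\mathcal B$ with $\sigma(C)=q$.

A single ear $(A,B)$ is a block with base $B$. Partition the ears into as few blocks as possible.

If a block has a non-empty base, its *parent* is the block that contains the owner of this base. It differs from the block itself. A non-empty face in $\Delta(\mathcal B)$ that is not owned within $\mathcal B$ lies in the base of $\mathcal B$, and so it also belongs to the parent. In this way faces are passed from block to parent.

Suppose that the parent relation has a cycle $\mathcal B_1,\dots,\mathcal B_k$, where $k\ge2$ and $\mathcal B_{i+1}$ is the parent of $\mathcal B_i$, with indices modulo $k$. Let $C_i$ be the base of $\mathcal B_i$, and let $C:=\bigcap_iC_i$. We show that $\bigcup_i\mathcal B_i$ is a block with base $C$.

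A face that is passed around the cycle either reaches its owner or is a subset of $C$. Conversely, no subset of $C$ is owned within any $\mathcal B_i$. This proves the first requirement.

For the second, fix $q$ in $\mathcal M_C$. Let $\Sigma_i$ be the set of sections over $\mathcal B_i$ with value $q$ at $C$. It is compact and convex, and it is non-empty because $q$ extends to an element of $\mathcal M_{C_i}$. Map each $(\sigma_i)\in\prod_i\Sigma_i$ to
$$\Big\{(\sigma'_i)\in\prod_i\Sigma_i:\sigma'_i(C_i)=\sigma_{i+1}(C_i)\text{ for all }i\Big\}.$$
This correspondence has a closed graph and non-empty convex values. By Kakutani's theorem [22], it has a fixed point $(\sigma_i)$.

Then $\sigma_i$ and $\sigma_{i+1}$ agree on all subsets of $C_i$. Every face therefore receives a single value: the one from the block of its owner, or the appropriate marginal of $q$. So the $\sigma_i$ combine into a section over the union. The union is a block, which contradicts the minimality of the partition.

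The parent relation thus has no cycles. Choose a section over each block, treating parents first, so that each agrees with that of its parent on its base. Every non-empty face is passed on until it reaches its owner, so all these sections agree. Their values at $S_1,\dots,S_m$ form a selection. □

### 5.3. Encoding relations in marginals

For the converse results, we use the fact that near the uniform pmf, the interaction terms belonging to different faces can be chosen independently.

**Proposition 11.** *Consider a scheme with $\rho\ge k\ge1$, and a system $R_1,\dots,R_k$ on $Z=[0,1]^d$. Let every variable have $d(k+1)+1$ values. There are non-empty sets $\mathcal M_\ell$ of strictly positive pmfs on $\mathcal X_{S_\ell}$, and an index $\ell_1$, with the following properties.*

1. *The $\mathcal M_\ell$ are reconcilable if and only if the system has an invariant set. If they have a selection, then the system has an invariant singleton.*
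2. *If all the $R_i$ are rational polytopes, then so are all the $\mathcal M_\ell$. If $k=1$ and $R_1$ is a union of $w$ rational polytopes, then so is $\mathcal M_{\ell_1}$, and the other $\mathcal M_\ell$ are rational polytopes. In both cases the polytopes can be computed from the system.*
3. *If $k=1$ and the union $C^\star$ of all invariant sets is non-empty, then $\mathcal M^\star_{\ell_1}$ is an injective affine image of $R_1\cap(C^\star\times C^\star)$.*

**Proof.** Take a connected upset $U$ of rank at least $k$. Choose $k$ *special* edges $(T_1,L_1),\dots,(T_k,L_k)$ of $\Gamma(U)$ whose removal leaves it connected, and choose indices $\ell_i$ with $S_{\ell_i}\in L_i$. For an index set $S$ and a face $T\subseteq S$ in $\min U$, let $\iota(S,T):=i$ if $T=T_i$ and $S\in L_i$, and let $\iota(S,T):=0$ if there is no such $i$.

Let $b:=d(k+1)$. For $\zeta=(z_0,\dots,z_k)\in Z^{k+1}$ and non-empty $W\subseteq S$, define $h_{S,W}(\zeta)\in[0,1]^b$ by
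$$h_{S,W}(\zeta):=\begin{cases}\zeta&\text{if }W\in U\setminus\min U,\\(z_{\iota(S,W)},0,\dots,0)&\text{if }W\in\min U,\\0&\text{if }W\notin U.\end{cases}$$
Let $\mathcal X_v:=\{0,\dots,b\}$, let $\chi_j:=\mathbb I_{\{j\}}-\mathbb I_{\{0\}}$ for $1\le j\le b$, and put
$$p_{S,\zeta}(x):=\frac1{|\mathcal X_S|}\Big(1+\frac1{2^nb}\sum_{\emptyset\ne W\subseteq S}\ \sum_{j=1}^bh_{S,W}(\zeta)_j\prod_{v\in W}\chi_j(x_v)\Big).$$
The double sum has fewer than $2^nb$ terms, each at most $1$ in absolute value, and each $\chi_j$ sums to zero. So $p_{S,\zeta}$ is a strictly positive pmf, and its marginal on $I\subseteq S$ retains exactly the terms with $W\subseteq I$.

The products are distinct non-constant members of a product basis. This marginal therefore determines, and is determined by, the vectors $h_{S,W}(\zeta)$ with $W\subseteq I$. Define
$$Y_\ell:=\{\zeta\in Z^{k+1}:(z_0,z_i)\in R_i\text{ for all }i\text{ with }\ell_i=\ell\},\qquad\mathcal M_\ell:=\{p_{S_\ell,\zeta}:\zeta\in Y_\ell\}.$$
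These sets are non-empty, and (2) holds because $\zeta\mapsto p_{S,\zeta}$ is a rational affine map.

Suppose that $C$ is invariant, and let
$$Y_C:=\{\zeta\in C^{k+1}:(z_0,z_i)\in R_i\text{ for all }i\}.$$
By invariance, each of the $k+1$ projections of $Y_C$ is $C$. We claim that the sets $\{p_{S_\ell,\zeta}:\zeta\in Y_C\}$ form a reconciliation. Consider two index sets $S$ and $S'$, with intersection $I$.

- If $I\notin U$, then all marginals on $I$ are uniform.
- If $I\in\min U$, then only $W=I$ contributes, and its coefficient vector ranges over $C\times\{0\}$ for both index sets.
- If $I\in U\setminus\min U$, then $S$ and $S'$ lie in the same side of every minimal face included in $I$. So $h_{S,W}=h_{S',W}$ for all $W\subseteq I$.

In each case the two sets of marginals coincide, as claimed.

Conversely, consider a reconciliation $(\mathcal M'_\ell)$, and let $Y'_\ell:=\{\zeta\in Y_\ell:p_{S_\ell,\zeta}\in\mathcal M'_\ell\}$. By pairwise compatibility, $V_W:=h_{S_\ell,W}(Y'_\ell)$ is the same for all $\ell$ with $W\subseteq S_\ell$.

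If $W$ lies in a cluster $Q$, then $V_W=Y'_\ell$. Comparable faces lie in a common index set, so this set depends only on $Q$, and we denote it by $Y'_Q$. For $T$ in $\min U$, write $V_T=C_T\times\{0\}$.

Consider an edge $(T,L)$ to a cluster $Q$, and take an index set in $L$. We find that $C_T$ is the $z_i$-projection of $Y'_Q$ if the edge is the $i$-th special one, and the $z_0$-projection if it is not special.

The non-special edges connect $\Gamma(U)$. So all the $C_T$, and the $z_0$-projections of all the $Y'_Q$, are one non-empty set $C$. The $i$-th special edge now shows that both the $z_0$-projection and the $z_i$-projection of $Y'_{\ell_i}\subseteq Y_{\ell_i}$ are $C$. Hence $C$ is invariant. If the $\mathcal M'_\ell$ are singletons, then so are the $V_T$, and so is $C$. This proves (1).

For $k=1$, we have just shown that every reconciliation satisfies $Y'_{\ell_1}\subseteq R_1\cap(C^\star\times C^\star)$. The reconciliation constructed from the invariant set $C^\star$ attains this bound. Since $S_{\ell_1}\in U\setminus\min U$, the map $\zeta\mapsto p_{S_{\ell_1},\zeta}$ is injective, and (3) follows. □

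### 5.4. The classification

We are ready for our main results. In the decision problems, the scheme is fixed. The input consists of the finite possibility spaces and the polytopes, unless stated otherwise.

**Theorem 5.** *For any scheme, the following are equivalent:*

1. *the scheme satisfies RIP;*
2. *for all finite possibility spaces, the smallest reconciliation of reconcilable SoDGSes with a finite representation consists of SoDGSes with a finite representation;*
3. *it is decidable whether polytopal SoDGSes are reconcilable;*
4. *$\rho=0$.*

*If these conditions fail, then the following hold for polytopal marginals of which all but one have width one.*

- *With three-valued variables and a remaining marginal of width two, the smallest reconciliation can have a member all of whose representations are uncountable.*
- *Reconcilability is undecidable when the remaining marginal has width two.*
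- *Reconcilability is undecidable for seven-valued variables when the width of the remaining marginal is unrestricted.*

**Proof.** By Proposition 9 and Remark 2, (1) implies (2) and (3). By Proposition 3, (4) implies (1). It remains to prove the three final statements when $\rho\ge1$, as they show that each of (2) and (3) implies (4).

The two undecidability statements follow from Propositions 5, 7 and 11, with $k=1$.

For the first statement, apply Proposition 11 with $k=d=1$ to
$$R_1:=\{(z,z/3):z\in[0,1]\}\cup\{(z,(z+2)/3):z\in[0,1]\},$$
and let the $K_\ell$ be specified by the resulting polytopes. Every invariant $C$ satisfies $C\subseteq C/3\cup(C+2)/3$, so it is a subset of the Cantor set. The Cantor set is itself invariant, and so it equals $C^\star$.

Write $K^\star:=K^\star_{\ell_1}$. By Propositions 7 and 11(3), the set $\mathcal M^\star:=\mathcal M(K^\star)$ is uncountable and contains no line segment, and $K^\star\subseteq K_{\mathcal M^\star}$.

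Consider any representation $\mathcal D$ of $K^\star$, and any $D$ in $\mathcal D$. The set $\mathcal M(K_D)=\{p:E_p\ge0\text{ on }D\}$ is a non-empty convex subset of $\mathcal M^\star$, and hence a singleton $\{p_D\}$. If $f\notin D$, then separating $f$ from $D$ gives an element of $\mathcal M(K_D)$ under which $f$ has non-positive expectation. So $E_{p_D}(f)>0$ implies $f\in D$.

Assume *ex absurdo* that some $p$ in $\mathcal M^\star$ differs from every $p_D$, and let
$$F:=\{\pm(\mathbb I_{\{x\}}-p(x)):x\in\mathcal X_{S_{\ell_1}}\}.$$
Every $p_D$ gives a positive expectation to some member of $F$. Hence $F$ meets every $D$ in $\mathcal D$, and $F\in K^\star\subseteq K_{D_p}$. But every member of $F$ has $p$-expectation zero and, because $p$ is strictly positive, takes a negative value. So $F\cap D_p=\emptyset$, a contradiction.

Thus $D\mapsto p_D$ maps $\mathcal D$ onto $\mathcal M^\star$, and $\mathcal D$ is uncountable. □

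In this Cantor example, every $\mathcal M_\ell$ contains the uniform pmf, so the marginals are consistent. The marginals of their natural extension then form a reconciliation with a finite representation, by the last part of the proof of Proposition 9. The smallest reconciliation lies between two finitely represented families, yet one of its members has no countable representation.

**Theorem 6.** *For any scheme, the following are equivalent:*

1. *the scheme satisfies EPP;*
2. *for all finite possibility spaces, pairwise compatible credal sets have a selection;*
3. *it is decidable whether polytopal SoDGSes of width one are reconcilable;*
4. *$\rho\le1$;*
5. *$\Delta$ has an orientation.*

*If these conditions hold, the problem in (3) is solvable in polynomial time. If they fail, it is undecidable even when every variable has 73 values.*

**Proof.** By Proposition 4, (4) implies (5). By Lemma 3, (5) implies (1). By Proposition 10, (1) implies (2).

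Assume (2), and consider SoDGSes specified by polytopes $\mathcal P_1,\dots,\mathcal P_m$. By Proposition 7, they are reconcilable if and only if the polytopes are. In that case the largest reconciliation consists of credal sets, so by (2) the polytopes have a selection. Conversely, a selection is a reconciliation by singletons. The existence of a selection is a linear feasibility problem of polynomial size, in the weights of the vertices of the $\mathcal P_\ell$. This proves (3), with a polynomial-time algorithm.

Finally, suppose that $\rho\ge2$. Propositions 6, 7 and 11, with $k=2$ and $d=24$, show that the problem in (3) is undecidable for variables with $24\cdot3+1=73$ values. So (3) implies (4). □

When EPP fails, the second statement of Proposition 6 also gives a concrete counterexample to (2). The polytopes constructed from it in Proposition 11 are reconcilable, but they have no selection, and so neither does their largest reconciliation.

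By Proposition 8, EPP therefore has a behavioural characterisation. It holds exactly when pairwise compatible credal sets can never assign a positive lower expectation to each of $m$ local gambles that sum to zero.

Although a scheme can have exponentially many faces, EPP is easy to recognise. As for 1-perfect orientations of graphs [14,15], we use 2-satisfiability.

**Proposition 12.** *Whether a scheme satisfies EPP can be decided in time polynomial in $m$ and $n$.*

**Proof.** By Theorem 6, it suffices to decide whether $\Delta$ has an orientation. A face without sides crosses nothing. If a face $T$ has one side, then choosing it as $e(T)$ satisfies all instances of Eq. (1) that involve $T$. So only faces with at least two sides matter.

Two index sets in different sides of $T$ have intersection $T$, so there are at most $m^2$ such faces. The sides of $T$ correspond to the components of the graph on the index sets that strictly include $T$, in which two are adjacent if their intersection strictly includes $T$. They can therefore be computed in polynomial time.

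For these faces, introduce a Boolean variable for each statement "$e(T)=L$". The requirement that at most one side is chosen, and the instances of Eq. (1), are clauses with two literals. Satisfiability of such clauses is decidable in polynomial time. □

## 6. Conclusions

We have studied the step that precedes the marginal problem: making the marginals agree on their overlaps. Theorem 5 shows that RIP is exactly the condition under which this step always preserves finite representations, and exactly the condition under which its feasibility is decidable for polytopal SoDGSes. Theorem 6 shows that for polytopal SoDGSes of width one, decidability extends to the schemes with EPP and to no others. On the schemes between RIP and EPP, allowing a second polytope in a single marginal turns a linear programme into an undecidable problem.

Our positive result under EPP concerns models determined by credal sets. General finitely generated sets of desirable gambles also carry information on the boundary of their cones, which Proposition 10 does not capture. We do not settle the decidability of their reconciliation on the schemes between RIP and EPP. On those schemes, our linear programme also decides only whether a reconciliation exists, and not which gambles are desirable in the smallest one. Finally, we have not tried to minimise the numbers of values in the undecidability results, and the case of two-valued variables remains open.

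## References

[1] J. Dąbrowska, A. Van Camp, E. Quaeghebeur, The marginal problem for sets of desirable gambles sets with a finite representation, Int. J. Approx. Reason. 199 (2026) 109799.

[2] E. Miranda, M. Zaffalon, Compatibility, desirability, and the running intersection property, Artif. Intell. 283 (2020) 103274.

[3] N.N. Vorob'ev, Consistent families of measures and their extensions, Theory Probab. Appl. 7 (1962) 147–163.

[4] C. Beeri, R. Fagin, D. Maier, M. Yannakakis, On the desirability of acyclic database schemes, J. ACM 30 (1983) 479–513.

[5] M. Studený, Marginal problem in different calculi of AI, in: Advances in Intelligent Computing – IPMU '94, Springer, 1995.

[6] A. Atserias, Ph.G. Kolaitis, Consistency, acyclicity, and positive semirings, arXiv:2009.09488.

[7] A. Casanova, J. Kohlas, M. Zaffalon, Information algebras in the theory of imprecise probabilities, Int. J. Approx. Reason. 142 (2022) 383–416.

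[8] P.A. Bernstein, N. Goodman, Power of natural semijoins, SIAM J. Comput. 10 (1981) 751–771.

[9] L. Bordeaux, G. Katsirelos, N. Narodytska, M.Y. Vardi, The complexity of integer bound propagation, J. Artif. Intell. Res. 40 (2011) 657–676.

[10] J. De Bock, G. De Cooman, Interpreting, axiomatising and representing coherent choice functions in terms of desirability, Proc. Mach. Learn. Res. 103 (2019) 125–134.

[11] A. Van Camp, K. Blackwell, J. Konek, Independent natural extension for choice functions, Int. J. Approx. Reason. 152 (2023) 390–413.

[12] G. De Cooman, A. Van Camp, J. De Bock, The logic behind desirable sets of things, and its filter representation, Int. J. Approx. Reason. 172 (2024) 109241.

[13] A. Soleyman Jahan, Stanley decompositions of squarefree modules and Alexander duality, arXiv:0709.4145.

[14] J. Bang-Jensen, J. Huang, E. Prisner, In-tournament digraphs, J. Comb. Theory Ser. B 59 (1993) 267–287.

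[15] T.R. Hartinger, M. Milanič, Partial characterizations of 1-perfectly orientable graphs, arXiv:1411.6663.

[16] P.K. Hooper, The undecidability of the Turing machine immortality problem, J. Symb. Log. 31 (1966) 219–234.

[17] V.D. Blondel, O. Bournez, P. Koiran, C.H. Papadimitriou, J.N. Tsitsiklis, Deciding stability and mortality of piecewise affine dynamical systems, Theor. Comput. Sci. 255 (2001) 687–696.

[18] J. Kari, The tiling problem revisited, in: Machines, Computations, and Universality, Springer, 2007, pp. 72–79.

[19] M. Hirvensalo, Improved undecidability results on the emptiness problem of probabilistic and quantum cut-point languages, in: SOFSEM 2007, Springer, 2007, pp. 309–319.

[20] G. Rote, Probabilistic finite automaton emptiness is undecidable, arXiv:2405.03035, version of June 2024.

[21] R.S. Simon, G. Tomkowicz, Paradoxical decompositions and finitary colouring rules, arXiv preprint, 2021.

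[22] S. Kakutani, A generalization of Brouwer's fixed point theorem, Duke Math. J. 8 (1941) 457–459.
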